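# The Price of Weight Transport in the Infinite Width: An Exact Alignment Bound and the Return of the Kernel Regime in Target Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Target propagation (TP) learns its feedback from forward passes and never uses transposed weights. Ishikawa, Yokota and Karakida found that, with a fixed number of samples, its updates align so weakly with the readout that it has no kernel regime in the infinite-width limit. We determine how far this alignment can be improved. Consider a random network of width $M$ with an odd activation $\phi$, such as tanh, and any rule that learns its feedback from $n=\rho M$ adaptive forward queries per layer. For a fresh high-dimensional input, we prove that the best possible squared cosine with the gradient, after passing back through $k$ nonlinearities, is asymptotically
$$\rho\,\big(\rho+(1-\rho)\kappa\big)^k,\qquad \kappa=(\mathbb E\phi')^2/\mathbb E\phi'^2 .$$
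When $n=o(M)$, the linear feedback of difference target propagation (DTP), fitted on small inputs, attains this value. We also show that a kernel regime in which features move by $M^{-r}$ requires $\Omega(M^{2r})$ forward passes under every such rule, and that DTP meets this bound. The disappearance of the kernel regime therefore extends to all these rules when they make $M^{o(1)}$ passes, and fails for DTP at every budget $M^\nu$ with $0<\nu<1$.

## 1 Introduction

Backpropagation (BP) sends errors through the transposes of the forward weights. Many local learning methods avoid this weight transport by building a separate feedback network from observed activity. TP and DTP fit it with a reconstruction loss (Bengio, 2014; Lee et al., 2015), and weight mirrors fit it to injected noise (Akrout et al., 2019). The quality of the feedback is commonly measured by its angle with the gradient.

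Ishikawa et al. (2025) derived the maximal update parameterization ($\mu$P) of (D)TP with linear feedback, for one infinitesimal step and a fixed number of samples. They found that the alignment exponent between the readout and the feature update is $1/2$, whereas it is $1$ for BP. As a result, $\mu$P uses the standard scale for the last layer, and the kernel regime disappears. This leaves open whether better alignment could be obtained from more samples, nonlinear feedback or adaptively chosen probes, and whether the kernel regime would then return.

We answer these questions by treating the number of forward passes as a resource that scales with the width. Our contributions are as follows:

- We find the exact optimal alignment at every layer, over all adaptive rules that use only forward products (Theorems 4.1 and 4.2). In a nonlinear network it decays exponentially with depth whenever $n/M$ stays below one.
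- We show that the linear feedback assumed by Ishikawa et al. loses nothing when $n=o(M)$. With suitable inputs it attains the optimum, including the constant (Theorem 4.2).
- We prove that $M^\nu$ forward passes permit an alignment exponent of at most $(1+\nu)/2$ throughout training (Theorem 5.1). DTP on deep nonlinear networks realizes every kernel regime that this bound allows, and we compute its kernel (Theorem 5.2).

Thus, the exponents known for TP and for BP are the two ends of one family, indexed by the number of forward passes.

## 2 Related Work

**Local learning:** Meulemans et al. (2020) and Ernoult et al. (2022) designed feedback losses whose minimizers give Gauss–Newton or BP targets. Castiglione et al. (2026) rederived TP from trust regions, and Kang et al. (2026) learned feedback from structured noise. These works analyze particular rules. We know of no earlier sharp bound on the alignment available to all rules with a given budget. Our optimal rule is a variant of the weight mirror of Akrout et al. (2019). Its probes are propagated through the layers, an idea that appears in Meulemans et al. (2020).

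**Infinite width and $\mu$P:** Yang & Hu (2021) classified the regimes of BP, and Everett et al. (2024) introduced alignment exponents. Song et al. (2021) and Bordelon & Pehlevan (2023) observed that lazy training with fixed independent feedback reduces to training the readout. Theorem 5.1 quantifies this effect for learned feedback. Innocenti et al. (2026) extended the study of parameterizations for predictive coding, which uses transposed weights and lies outside our model.

**Query complexity:** Conditioning a Gaussian matrix on adaptive products is a standard technique (Bayati & Montanari, 2011; Bolthausen, 2014; Sun et al., 2019). In particular, the case $k=0$ of our bound is the known problem of estimating a Gaussian vector from $n$ linear measurements. Boullé et al. (2024), Dereziński et al. (2026) and Halikias et al. (2026) prove limitations of transpose-free access to a single linear operator. Our problem involves several matrices, queried in any order and separated by activation derivatives that depend on those same matrices. We handle this dependence with a two-replica computation of the kind used in the low-degree method (Hopkins, 2018; Kunisky et al., 2019).

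## 3 Preliminaries

We consider a network of fixed depth $L\ge2$ with input $h_0=x\in\mathbb R^d$, hidden width $M$ and scalar output:
$$u_l=W_lh_{l-1},\qquad h_l=\phi(u_l)\quad(l<L),\qquad f=W_Lh_{L-1}.$$
The initial weights are independent centered Gaussians. Their variance is $1$ for $l=1$, $1/M$ for $1<l<L$, and $M^{-2b_L}$ for $l=L$. Symbols without a time index refer to initialization. We call $D_l(x)=\operatorname{diag}\phi'(u_l(x))$ the *gates*. The gradient is
$$g_l(x):=\nabla_{h_l}f=W_{l+1}^\top D_{l+1}(x)\cdots W_{L-1}^\top D_{L-1}(x)W_L^\top ,$$
which contains $k:=L-1-l$ gates.

**Assumption 3.1.** The activation $\phi$ is odd and $C^2$, with $\phi'>0$ and with $\phi',\phi''$ bounded. For $z\sim\mathcal N(0,1)$, $\mathbb E\phi(z)^2=1$.

This covers tanh with a suitable gain. We put
$$\beta=\mathbb E\phi'(z),\qquad \chi=\mathbb E\phi'(z)^2,\qquad \kappa=\beta^2/\chi .$$
We have $\kappa<1$ unless $\phi$ is linear, and $\kappa\approx0.79$ for tanh. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_{\rm RMS}=\|v\|/\sqrt M$.

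### 3.1 Overview of Local Learning

#### 3.1.1 Forward-only rules

**Definition 3.2.** A *query* specifies a layer $j$ and a vector $v$, and returns $W_jv$. A *forward-only rule with budget $n$* accesses the initial weights through at most $n$ queries per layer. Queries may come in any order and may depend on all earlier answers and on an independent random seed. Memory and computation are unrestricted.

A forward pass costs one query per layer, with or without injected noise. The cost is the same after training has begun, because the rule knows its own weight updates. Hence TP and DTP with arbitrary feedback networks, feedback alignment, weight mirrors and perturbation methods are all forward-only.

#### 3.1.2 Target propagation

Let $H_l\in\mathbb R^{M\times n}$ collect the activations of $n$ inputs, and let $H_L=\mathbf f^\top$ collect their outputs. The ridgeless linear feedback of Ishikawa et al. (2025, Appendix C) is $Q_l=H_{l-1}H_l^+$, where $+$ denotes the pseudo-inverse. For a sample with error $e=y-f$, DTP sets $\hat h_l-h_l=e\,q_l$ with $q_l:=Q_{l+1}\cdots Q_L$. If the hidden $H_j$ have full column rank, the product telescopes:
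$$q_l=H_l\mathbf f/\|\mathbf f\|^2. \tag{1}$$
We absorb the target step size into the learning rates $\eta_l>0$. The update on a minibatch $\mathcal B$ is
$$W_l\leftarrow W_l+\frac{\eta_l}{M^{c_l}}\sum_{b\in\mathcal B}e_b\,D_l(x_b)\,q_l\,h_{l-1}(x_b)^\top, \tag{2}$$
evaluated at the current weights, with $D_Lq_L:=1$. We use their exponents $c_1=0$ and $c_{l>1}=1$.

### 3.2 $\mu$P and Learning Regimes

Write $\Delta h_{l,t}=h_{l,t}-h_{l,0}$ and $\|\Delta h_{L-1,t}\|_{\rm RMS}=\Theta(M^{-r})$. Stability requires $r\ge0$ and $b_L\ge1/2$. As in Ishikawa et al. (2025), we require the hidden layers to affect the output.

**Condition 3.3.** $W_{L,0}\,\Delta h_{L-1,t}=\Theta(1)$.

Under this condition, $r=0$ is the feature learning regime and $r>0$ is the kernel regime. The alignment exponent is $\alpha=1+\log_M|\cos(W_{L,0}^\top,\Delta h_{L-1,t})|$, so the condition gives $b_L+r=\alpha$ in the limit.

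**Table 1:** Regimes under Condition 3.3, for $0<\nu<1$.

| Rule | $\alpha$ | $b_L$ of $\mu$P | Largest $r$ |
|---|---|---|---|
| BP (Yang & Hu, 2021) | $1$ | $1$ | $1/2$ |
| (D)TP, $\Theta(1)$ samples (Ishikawa et al., 2025) | $1/2$ | $1/2$ | $0$ |
| **Any forward-only rule, budget $M^\nu$ (new)** | $\le(1+\nu)/2$ | $\le(1+\nu)/2$ | $\le\nu/2$ |
| **DTP, $M^\nu$ well-conditioned samples (new)** | $(1+\nu)/2$ | $(1+\nu)/2$ | $\nu/2$ |

## 4 Alignment of Forward-Only Feedback

### 4.1 An exact bound

A rule first spends its budget on training the feedback. It then receives a fresh input $x$, uniform on the unit sphere of $\mathbb R^d$, together with the whole forward pass of $x$. Finally, it proposes a direction $v\neq0$ for the target at a hidden layer $l$.

Throughout this section, we assume $d\ge M$ and $M^{c}\le n\le(1-c)M$ for a constant $c>0$. We put $\rho=n/M$ and
$$\mathcal A_k(\rho):=\rho\,\big(\rho+(1-\rho)\kappa\big)^k .$$

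**Theorem 4.1 (Alignment bound).** Under Assumption 3.1, every forward-only rule with budget $n$ satisfies
$$\cos^2\big(v,g_l(x)\big)\le(1+o_P(1))\,\mathcal A_k(\rho)\qquad(M\to\infty).$$

*Rough sketch of the derivation.* Appendix B gives the full proof. The best direction is the posterior mean of the gradient, in which each $W_j$ is replaced by its restriction $\hat W_j$ to the queried subspace. However the queries are chosen, every row of every product $\hat W_b\cdots\hat W_a$ has squared norm at most $(1+o_P(1))\rho$.

Suppose first that the gates were independent of the weights, and split each gate into its mean $\beta$ and a fluctuation of variance $\chi-\beta^2$. A term with $m$ fluctuations consists of $m+1$ such products, so it costs $\rho^{m+1}$. The terms sum to $\rho(\beta^2+(\chi-\beta^2)\rho)^k$, while $\|g_l\|^2\to\chi^k$ for $b_L=1/2$.

The true gates are functions of $x$ and the weights. The main step shows that, even given all the weights, a polynomial of bounded degree that concentrates under independent gates concentrates at the same value under the true ones. Finally, a parity argument shows that the forward pass of $x$ supplies nothing useful beyond the gates.

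For $n=M^\nu$, the theorem bounds the alignment exponent by $(1+\nu)/2$. It also gives a cost of depth:
$$\mathcal A_k(\rho)\le e^{-k(1-\kappa)(1-\rho)} .$$
Keeping the angle below $45^\circ$ therefore requires $1-\rho\le\ln2/((1-\kappa)k)$. In a deep nonlinear network, this is almost the budget $n=M$ at which the hidden matrices can be read entirely. For tanh with $k=20$, half of that budget gives a squared cosine of at most about $0.05$.

### 4.2 Optimality of linear feedback

Let $X\in\mathbb R^{d\times n}$ be a fixed matrix with orthonormal columns.

**Theorem 4.2 (The bound is attained).** Under Assumption 3.1, each of the following rules achieves $\cos^2(v,g_l(x))=(1+o_P(1))\mathcal A_k(\rho)$ at all hidden layers simultaneously.

1. Query $Y_j=W_jY_{j-1}$, starting from $Y_0=X$. Backpropagate through the gates of $x$, with $W_j^\top$ replaced by $Y_{j-1}(Y_{j-1}^\top Y_{j-1})^{-1}Y_j^\top$.
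2. If $n=o(M)$, fit the linear DTP feedback on the inputs $aX$, let $a\to0$ at fixed $M$, and take $v=q_l$.

The direction in the second rule does not depend on $x$. Thus, for $n=o(M)$, neither nonlinear feedback nor another reconstruction loss nor adaptive probing can improve on Eq. (1).

## 5 Kernel Regime of Target Propagation

### 5.1 A lower bound on feature movement

We now consider a whole training run. The following bound holds for any data, activation function and number of steps.

**Theorem 5.1 (Cost of the kernel regime).** Suppose that a rule makes at most $n$ queries to $W_{L,0}$. It may know all the hidden weights. For any matrix $A\in\mathbb R^{M\times N}$ that it computes and any $\lambda>0$, with probability at least $1-e^{-\lambda^2/2}$,
$$\|W_{L,0}A\|\le M^{-b_L}\big(\sqrt{n+N}+\lambda\big)\|A\| .$$
In particular, if $n\le M^{\nu+o(1)}$, then Condition 3.3 implies $b_L+r\le(1+\nu)/2$.

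The proof is a short conditioning argument (Appendix C.1). Since $b_L\ge1/2$, a kernel regime with exponent $r$ needs $\Omega(M^{2r})$ forward passes. For $\nu=0$, the only possibility is $r=0$ and $b_L=1/2$. This extends Corollary C.1 of Ishikawa et al. (2025) from one step of linear-feedback TP to every forward-only rule with $M^{o(1)}$ passes.

### 5.2 Reappearance of the kernel regime

For unit inputs, let $K_0(x,x')=\langle x,x'\rangle$. Define $K_l=\mathbb E\phi(z)\phi(z')$ and $\dot K_l=\mathbb E\phi'(z)\phi'(z')$, where $z,z'$ are standard Gaussians with correlation $K_{l-1}(x,x')$.

**Theorem 5.2 (Kernel regime of DTP).** Suppose Assumption 3.1. Let $0<\nu<1$ and $n=\lfloor M^\nu\rfloor$. Let $x_1,\dots,x_n$ be unit vectors whose Gram matrix has spectrum in $[c,C]$, with labels $c\le|y_a|\le C$, for constants $c,C>0$. Choose
$$1/2\le b_L<(1+\nu)/2,\qquad r:=(1+\nu)/2-b_L .$$
Run Eq. (2) for a fixed number $T$ of steps, on prescribed nonempty minibatches $\mathcal B_t$ of bounded size. Refit the feedback on all $n$ inputs before each step. Then, for any prescribed $x$ among these inputs and any $t\le T$,
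$$\|\Delta h_{l,t}(x)\|_{\rm RMS}=O_P(M^{-r})\qquad(l<L),$$
$$f_t(x)=f_0(x)+\sum_{\tau<t}\sum_{b\in\mathcal B_\tau}\Theta_{\rm TP}(x,x_b)\,\big(y_b-f_\tau(x_b)\big)+o_P(1),$$
where
$$\Theta_{\rm TP}=\eta_LK_{L-1}+\sum_{l=1}^{L-1}\eta_l\,\beta^{2(L-1-l)}\,\dot K_l\,K_{l-1}. \tag{3}$$
On the first minibatch, $\|W_{L,0}\Delta h_{L-1,1}\|=\Theta_P(1)$ and $\|\Delta h_{L-1,1}\|_{\rm RMS}=\Theta_P(M^{-r})$.

*Rough sketch of the derivation.* The numerator of Eq. (1) sums $n$ terms with random signs, while its denominator sums $n$ positive terms. Hence $q_l$ shrinks by a factor $n^{-1/2}$. Its effect on the output does not shrink; for example, $W_Lq_{L-1}=1$ exactly. We linearize the network and use Theorem 5.1 to show that the remainder cannot reach the output. See Appendix C.2.

The run uses $O(M^\nu)$ forward passes, so it attains equality in the exponent bound of Theorem 5.1. The choice $b_L=1/2$ is the $\mu$P of Ishikawa et al. (2025), and here it gives a kernel regime with $r=\nu/2$. Their assumption that the sample size does not scale with the width is therefore essential. On these data, their one-step conditions for $\mu$P hold at $b_L=(1+\nu)/2$ instead (Appendix C.3).

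For $L=2$, Eq. (3) is the neural tangent kernel of BP (Jacot et al., 2018). DTP then has the same limiting kernel as BP, although its feedback is asymptotically orthogonal to the gradient.

## 6 Conclusion

We determined the best alignment that a feedback network can learn from a given number of forward queries, and showed that linear DTP feedback attains it for budgets $o(M)$. We also located the boundary of the disappearance of the kernel regime. It holds for all forward-only rules with a subpolynomial budget, and DTP escapes it at the smallest possible cost.

**Limitation and future direction.** Theorem 4.1 concerns the initial weights, an odd activation and a fresh high-dimensional input. It does not limit alignment gained by moving the forward weights, or by spending the budget on the same input $x$. Theorem 5.2 concerns finitely many steps on well-conditioned data. We have not determined the optimal alignment for ReLU or for low-dimensional inputs.

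# Appendices

## A Extended Background

### A.1 Notation and standard facts

Constants $c,C$ may change between lines and never depend on $M$, $n$ or $d$. We write $Y\prec a$ if $\|Y\|_{L^p}=O(M^\delta a)$ for all $p<\infty$ and $\delta>0$. This relation is preserved by products, by conditional expectations, and by maxima over polynomially many variables that satisfy it uniformly. We use the following facts.

**(F1) Poincaré inequalities.** A function $Y$ of a standard Gaussian vector satisfies $\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2$. Applying this also to $(Y-\mathbb EY)^2$ gives $\mathbb E(Y-\mathbb EY)^4\le C\,\mathbb E\|\nabla Y\|^4$. On the unit sphere of $\mathbb R^d$, $\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2/(d-1)$.

**(F2) Mehler's formula.** Let $\mathbb E_\omega$ denote expectation over standard Gaussian vectors $z,z'$ with coordinatewise correlation $\omega$. Then $\mathbb E_\omega\langle A(z),A'(z')\rangle=\sum_i\omega^i\langle A^{(i)},A'^{(i)}\rangle_{L^2}$, where $A^{(i)}$ is the Hermite component of degree $i$.

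**(F3) Random matrices** (Vershynin, 2018, Chapter 4). An $a\times b$ standard Gaussian matrix has norm $O(\sqrt a+\sqrt b)$ in every $L^p$. For $M$ i.i.d. centered vectors of bounded sub-Gaussian norm in dimension $o(M)$, the sample covariance differs from the covariance by $o_P(1)$ in operator norm.

**(F4) Kernels at initialization** (Yang, 2020). For unit inputs, $\langle h_l(x),h_l(x')\rangle/M=K_l(x,x')+o_P(1)$. For $b_L=1/2$, $\|g_l(x)\|^2=\chi^{k}+o_P(1)$.

### A.2 Conditioning on queries

Let $n\le M$. By orthonormalizing and padding, we may assume that a rule makes exactly $n$ orthonormal queries to each layer. Let $\mathcal F$ be generated by its seed and its answers. Let $Z_j$ be the matrix of answers from layer $j$, and let $P_j$ project onto the span of the queries to that layer. Put $P_j^\perp=I-P_j$ and $\hat W_j=W_jP_j$.

**Lemma A.1 (Standard).**

(a) Given $\mathcal F$, the matrices $W_j$ are independent, and $W_j$ has the law of $\hat W_j+W_j'P_j^\perp$ for a fresh copy $W_j'$.

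(b) The entries of $Z_j$ are i.i.d. with the law of an entry of $W_j$, and $Z_j$ is independent of $(W_i)_{i\ne j}$.

*Proof.* Suppose (a) holds just before a query $(j,v)$, with the projections formed so far. The vector $v$ is known, has unit norm and satisfies $P_jv=0$. The answer is thus $W_j'v$. It has i.i.d. Gaussian entries and is independent of the past and of $W_j'(P_j^\perp-vv^\top)$. This proves (a) by induction, and shows that the answers are i.i.d. and independent of the seed. For (b), include all layers other than $j$ in the seed. ∎

## B Alignment of Forward-Only Feedback

Angles do not depend on the scale of $W_L$, so we take $b_L=1/2$. Write $W_{b:a}=W_b\cdots W_a$, and define $\hat W_{b:a}$ in the same way. For a tuple $\Gamma=(\Gamma_j)_{j<L}$ of diagonal matrices, put
$$\hat g_j(\Gamma)=\hat W_{j+1}^\top\Gamma_{j+1}\cdots\hat W_{L-1}^\top\Gamma_{L-1}\hat W_L^\top ,$$
and let $g_j(\Gamma)$ be the same product without hats. For a fixed $\theta\in\mathbb R$, put
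$$F_\theta(\Gamma)=\|\hat g_l(\Gamma)-\theta\,\hat g_l(I)\|^2 .$$
We use $\mathbb E_\Gamma$ for expectation over *independent gates* $\Gamma_j=\operatorname{diag}\phi'(z_j)$, where the $z_j$ are standard Gaussian vectors independent of each other and of everything else.

### B.1 Independent gates

**Lemma B.1.** Every rule satisfies $\mathbb E_\Gamma F_0\le(1+o_P(1))\,\chi^k\mathcal A_k(\rho)$.

*Proof.* Fix $2\le a\le b\le L$ and a coordinate vector $\mathbf e_i$. By Lemma A.1(a),
$$\mathbf e_i^\top\hat W_{b:a}=\mathbb E[\,\mathbf e_i^\top W_{b:a}P_a\mid\mathcal F\,].$$
By Lemma A.1(b), $\|\mathbf e_i^\top W_{b:a}P_a\|^2=\|\mathbf e_i^\top W_{b:a+1}Z_a\|^2$ is distributed as a product of independent chi-squared variables, each divided by $M$. One has $n$ degrees of freedom and the others have $M$. Hence
$$\big|\,\|\mathbf e_i^\top W_{b:a}P_a\|^2/\rho-1\,\big|\prec n^{-1/2}. \tag{S.1}$$
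The map $v\mapsto(\|v\|^2/\rho-1)_+$ is convex. By Jensen's inequality, $R:=\max_{a,b,i}\|\mathbf e_i^\top\hat W_{b:a}\|^2$ satisfies $(R/\rho-1)_+\prec n^{-1/2}$.

Now write each gate as $\beta I$ plus a centered diagonal matrix, and expand $\hat g_l(\Gamma)$. Distinct monomials in the centered entries are orthogonal. Therefore
$$\mathbb E_\Gamma F_\theta=(\beta^k-\theta)^2\,\|\hat W_{L:l+1}\|^2+\sum_{S\ne\emptyset}\beta^{2(k-|S|)}(\chi-\beta^2)^{|S|}\,V_S . \tag{S.2}$$
Here $S=\{j_1<\dots<j_m\}$ runs over subsets of $\{l+1,\dots,L-1\}$, and
$$V_S=\sum_{i_1,\dots,i_m}(\hat W_{L:j_m+1})_{i_m}^2\,(\hat W_{j_m:j_{m-1}+1})_{i_mi_{m-1}}^2\cdots(\hat W_{j_2:j_1+1})_{i_2i_1}^2\,\|\mathbf e_{i_1}^\top\hat W_{j_1:l+1}\|^2 .$$
Summing over $i_1,i_2,\dots$ in turn gives $V_S\le R^{m+1}$. Thus $\mathbb E_\Gamma F_0\le R\,(\beta^2+(\chi-\beta^2)R)^k$, which proves the claim. ∎

### B.2 The true gates behave like independent gates

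Define a normalized forward pass by
$$z_1(x)=W_1x,\qquad z_{j+1}(x)=\sqrt M\,W_{j+1}\frac{\phi(z_j(x))}{\|\phi(z_j(x))\|},\qquad \bar D_j(x)=\operatorname{diag}\phi'(z_j(x)).$$
Each $z_j(x)$ is a standard Gaussian vector.

Suppose $\|u_j-z_j\|_\infty\prec M^{-1/2}$, which is trivial for $j=1$. Since $|\|\phi(z_j)\|-\sqrt M|\prec1$, the vector $h_j-\sqrt M\phi(z_j)/\|\phi(z_j)\|$ has norm $\prec1$. It is independent of $W_{j+1}$, so the same bound holds at layer $j+1$. Hence
$$\|D_j(x)-\bar D_j(x)\|\prec M^{-1/2}. \tag{S.3}$$

**Lemma B.2.** Fix a degree $k_0$. There is a function $\Lambda$ of the weights, with $\mathbb E\Lambda^2\le C$, such that every polynomial $G$ of degree at most $k_0$ in the gates satisfies
$$\big|\mathbb E_x\,G(\bar D(x))\big|\le\Lambda\,\big(\mathbb E_\Gamma G(\Gamma)^2\big)^{1/2}.$$
The weights are held fixed in this inequality, so the coefficients of $G$ may depend on them.

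*Proof.* If $\phi$ is linear, the gates are constant and there is nothing to prove. Otherwise, let $\psi_0=1,\psi_1,\dots,\psi_{k_0}$ be the orthonormal polynomials in the random variable $\phi'(z)$. As functions of $z$ they are bounded and even, and all but $\psi_0$ are centered.

The products $\Psi=\prod_{j,i}\psi_{a_{ji}}(z_{j,i})$ with $\sum a_{ji}\le k_0$ form an orthonormal basis of the polynomials in question. Call neuron $(j,i)$ *tagged* if $a_{ji}>0$. By Cauchy–Schwarz, we may take $\Lambda^2=\sum_\Psi(\mathbb E_x\Psi(x))^2$, where $\Psi(x)$ is evaluated on the normalized pass. There are $O(M^m)$ products with $m$ tagged neurons. It therefore suffices to prove, for each of them and for independent inputs $x,x'$,
$$\mathbb E\,\Psi(x)\Psi(x')\le CM^{-m}. \tag{S.4}$$

**Step 1: reduction to a scalar recursion.** Write $\Psi=\prod_j\Psi_j(z_j)$, where $\Psi_j$ has $m_j$ tagged neurons. Put $\Omega(z,z')=\cos(\phi(z),\phi(z'))$. Given the inputs and the lower layers, $z_{j+1}(x)$ and $z_{j+1}(x')$ are standard Gaussian vectors with coordinatewise correlation $\Omega(z_j(x),z_j(x'))$. Thus the left side of (S.4) equals $\mathbb E\,G_0(\langle x,x'\rangle)$, where
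$$G_{L-1}=1,\qquad G_{j-1}(\omega)=\mathbb E_\omega\big[\Psi_j(z)\Psi_j(z')\,G_j(\Omega(z,z'))\big].$$

**Step 2: one layer.** Put $\zeta=\omega^2+1/M$. We claim that, for each fixed integer $p\ge0$,
$$\big|\mathbb E_\omega[\Psi_j(z)\Psi_j(z')\,\Omega^p]\big|\le C\zeta^{\,m_j+p/2}. \tag{S.5}$$
For $p=0$, each tagged neuron contributes at most $\omega^2$ by (F2).

For $p\ge1$, apply the identity $b^{-p/2}=C_p\int_0^\infty\lambda^{p/2-1}e^{-\lambda b}\,d\lambda$ to $b=\|\phi(z)\|^2/M$ and to $b=\|\phi(z')\|^2/M$, with integration variables $\lambda$ and $\lambda'$. Expand the remaining factor $(M^{-1}\sum_i\phi(z_i)\phi(z_i'))^p$. Each term picks $p$ neurons with repetition, and its expectation factorizes over neurons. A neuron picked $p'$ times contributes
$$M^{-p'}\,\mathbb E_\omega[\xi_\lambda(z_i)\,\xi_{\lambda'}(z_i')],\qquad \xi_\lambda=\psi\,\phi^{p'}e^{-\lambda\phi^2/M},$$
where $\psi$ is its factor in $\Psi_j$.

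This expectation is always $O(1)$. If $p'=1$, then $\xi_\lambda$ is odd, so the expectation is $O(|\omega|)$ by (F2). If $p'=0$ and the neuron is tagged, then $\xi_\lambda$ is even and
$$|\mathbb E\xi_\lambda|=|\mathbb E\,\psi\,(e^{-\lambda\phi^2/M}-1)|\le C\lambda/M,$$
so the expectation is $O(\omega^2+\lambda\lambda'/M^2)$.

Group the terms according to which picks coincide and which tagged neurons they hit. There are boundedly many groups. Within a group, each picked untagged neuron has at most $M$ possible positions. Including this factor, the contributions are bounded as follows, up to constants.

| | $p'=0$ | $p'=1$ | $p'\ge2$ |
|---|---|---|---|
| Tagged | $(1+\lambda)(1+\lambda')\,\zeta$ | $\lvert\omega\rvert/M\le\zeta^{3/2}$ | $M^{-p'}\le\zeta^{1+p'/2}$ |
| Untagged | see below | $\lvert\omega\rvert\le\zeta^{1/2}$ | $M^{1-p'}\le\zeta^{p'/2}$ |

Their product is at most $C\zeta^{m_j+p/2}$ times a polynomial in $\lambda,\lambda'$.

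It remains to integrate over $\lambda$ and $\lambda'$. Since $|\phi(z)|\ge c\min(|z|,1)$, we have $\mathbb Ee^{-2u\phi(z)^2}\le(1+cu)^{-1/2}$ for all $u\ge0$. For large $M$, at least $M/2$ neurons are neither tagged nor picked. By Cauchy–Schwarz, together they contribute at most
$$(1+c\lambda/M)^{-M/8}\,(1+c\lambda'/M)^{-M/8}.$$
This makes the integrals bounded uniformly in large $M$, and proves (S.5).

**Step 3: induction over layers.** Put $m_{>j}=\sum_{i>j}m_i$. We show, downward in $j$, that
$$G_j(\omega)=\sum_p\gamma_p\omega^p\ \text{ with }\ \gamma_p\ge0,\ \sum_p\gamma_p=1,\qquad\text{and}\qquad |G_j(\omega)|\le C\zeta^{m_{>j}}.$$
This holds for $j=L-1$. Assume it for $j$.

We have $\Psi_j(z)\Psi_j(z')\Omega^p=\langle A_p(z),A_p(z')\rangle$, where $A_p=\Psi_j\cdot(\phi(z)/\|\phi(z)\|)^{\otimes p}$ has unit $L^2$ norm. By (F2), $G_{j-1}$ again has nonnegative coefficients that sum to one.

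Evaluating $G_j$ at $\omega=M^{-1/2}$ gives $\gamma_p\le CM^{p/2-m_{>j}}$. Together with $\gamma_p\le1$, this yields $\gamma_p\le C\zeta^{(m_{>j}-p/2)_+}$. Put $m'=m_{>j}+m_j$. By (S.5), each term with $p<2m'$ contributes at most $C\zeta^{m'}$ to $G_{j-1}$. The other terms together contribute at most $C\,\mathbb E_\omega\Omega^{2m'}$. This is at most $C\zeta^{m'}$, by (S.5) with no tagged neuron. The induction is complete.

Finally, $\mathbb E\langle x,x'\rangle^{2m}\le Cd^{-m}\le CM^{-m}$, which gives (S.4). ∎

**Lemma B.3.** For every rule and every fixed $\theta$, $F_\theta(D(x))=\mathbb E_\Gamma F_\theta+o_P(\rho)$.

*Proof.* For independent gates, Lemma A.1(a) gives
$$\hat g_j(\Gamma)=\mathbb E[g_j(\Gamma)\mid\mathcal F,\Gamma]=\mathbb E[P_{j+1}g_j(\Gamma)\mid\mathcal F,\Gamma].$$
Each coordinate of $g_j(\Gamma)$ is the product of $W_L$ with an independent vector of norm $\prec1$. Hence $\|\hat g_j(\Gamma)\|_\infty\prec M^{-1/2}$. Similarly, $\|P_{l+1}g_l(\Gamma)\|$ is the norm of $Z_{l+1}^\top$ applied to an independent vector of norm $\prec1$. Hence $\|\hat g_l(\Gamma)\|\prec\sqrt\rho$, and the same holds for $\Gamma=I$.

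For $l<j<L$,
$$\frac{\partial F_\theta}{\partial z_{j,i}}=2\phi''(z_{j,i})\,\hat g_j(\Gamma)_i\,\Big(\hat W_j\Gamma_{j-1}\cdots\hat W_{l+1}\big(\hat g_l(\Gamma)-\theta\hat g_l(I)\big)\Big)_i ,$$
so $\|\nabla F_\theta\|\prec\sqrt{\rho/M}=\rho/\sqrt n$. Apply Lemma B.2 to $G=(F_\theta-\mathbb E_\Gamma F_\theta)^2$, and then use (F1) and Cauchy–Schwarz:
$$\mathbb E\big(F_\theta(\bar D(x))-\mathbb E_\Gamma F_\theta\big)^2\le C\,(\mathbb E\Lambda^2)^{1/2}\,(\mathbb E\|\nabla F_\theta\|^4)^{1/2}\le M^{o(1)}\rho^2/n=o(\rho^2).$$
By (S.3), $\|\hat g_l(D(x))-\hat g_l(\bar D(x))\|\prec M^{-1/2}$, which is $o_P(\sqrt\rho)$ because $n\ge M^c$. Since $\mathbb E_\Gamma F_\theta=O_P(\rho)$ by (S.2), we may replace $\bar D$ by $D$. ∎

### B.3 The forward pass of the fresh input

Let $\mathcal F^+$ be generated by $\mathcal F$, $x$ and the forward pass of $x$.

**Lemma B.4.** Every $\mathcal F^+$-measurable unit vector $v$ satisfies
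$$\langle v,g_l(x)\rangle=\langle v,\hat g_l(D(x))\rangle+o_P(\sqrt\rho).$$

*Proof.* **Step 1: the new queries are far from the old ones.** Put $\sigma_1=\|P_1^\perp x\|$ and $\sigma_j=\|P_j^\perp h_{j-1}\|/\sqrt M$ for $j\ge2$. We show that $1/\sigma_j=O_P(1)$. For $j=1$, this follows from $\sigma_1^2=1-n/d+o_P(1)$.

Given $\mathcal F$, $x$ and $u_1,\dots,u_{j-1}$, Lemma A.1 gives $u_j=a+\sigma_j\xi$, with $a=\hat W_jh_{j-1}$ and $\xi$ standard Gaussian. Also $\mathbb E\|a\|^2\le\mathbb E\|u_j\|^2=O(M)$. By induction, we may restrict to an event of probability arbitrarily close to one on which $\|a\|^2\le CM$ and $1/C\le\sigma_j\le C$.

The coordinates of $h_j$ are conditionally independent, so the conditional mean of $\|P_{j+1}^\perp h_j\|^2$ is at least
$$\sum_i(P_{j+1}^\perp)_{ii}\operatorname{Var}\phi(a_i+\sigma_j\xi_i).$$
The diagonal entries lie in $[0,1]$ and sum to $M-n\ge cM$. All but $cM/2$ of the $a_i$ are bounded by a constant, and for these the variance is bounded below. The sum is therefore at least a constant times $M$. Since $\|P_{j+1}^\perp h_j\|$ has conditional variance $O(1)$ by (F1), we obtain $1/\sigma_{j+1}=O_P(1)$.

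**Step 2: the new queries are nearly orthogonal to the gradient.** For $2\le j\le L$, put
$$U_j(x)=\langle P_j^\perp h_{j-1}(x),\,g_{j-1}(x)\rangle .$$
For fixed weights and seed, $U_j$ is odd in $x$, so $\mathbb E_xU_j=0$. Its gradient is
$$\nabla_xU_j=\Big(\frac{\partial h_{j-1}}{\partial x}\Big)^{\!\top}P_j^\perp g_{j-1}+\sum_{i=j}^{L-1}\Big(\frac{\partial u_i}{\partial x}\Big)^{\!\top}\Big(\phi''(u_i)\circ g_i\circ W_iD_{i-1}\cdots W_jP_j^\perp h_{j-1}\Big),$$
where $\circ$ is the entrywise product. The Jacobians have norm $\prec\sqrt d$. Moreover, $\|h_{j-1}\|\prec\sqrt M$, and $\|g_i\|_\infty\prec M^{-1/2}$ because $W_L$ is independent of the hidden layers. Thus $\|\nabla_xU_j\|\prec\sqrt d$, and (F1) gives $\mathbb EU_j^2\le M^{o(1)}$.

**Step 3: the posterior mean.** The pass of $x$ adds the query $p_j=P_j^\perp h_{j-1}/\|P_j^\perp h_{j-1}\|$ to layer $j$. Put $g_j^+=\mathbb E[g_j(x)\mid\mathcal F^+]$, with $D_Lg_L^+:=1$. The gates are $\mathcal F^+$-measurable, so Lemma A.1(a) for the extended rule gives
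$$g_{j-1}^+=\hat W_j^\top D_jg_j^++p_j\langle p_j,g_{j-1}^+\rangle,\qquad \langle p_j,g_{j-1}^+\rangle=\frac{\mathbb E[U_j\mid\mathcal F^+]}{\sigma_j\sqrt M}.$$
By Steps 1 and 2, the last quantity is $o_P(\sqrt\rho)$. Unrolling the recursion gives $\|g_l^+-\hat g_l(D(x))\|=o_P(\sqrt\rho)$.

**Step 4: the posterior fluctuation.** In $\langle v,g_l\rangle=W_LD_{L-1}\cdots D_{l+1}W_{l+1}v$, replace the matrices by their means given $\mathcal F^+$, one at a time. Each replacement changes the value by $b^\top(W_j-\mathbb E[W_j\mid\mathcal F^+])b'$, where $b$ and $b'$ are determined by $\mathcal F^+$ and the other matrices and have norm $\prec1$. Given these, the change is a centered Gaussian with variance at most $\|b\|^2\|b'\|^2/M$. Hence $|\langle v,g_l-g_l^+\rangle|\prec M^{-1/2}$. ∎

### B.4 Proof for Theorem 4.1

Normalize $v$. Lemmas B.4, B.3 and B.1 give, in this order,
$$|\langle v,g_l(x)\rangle|\le\sqrt{F_0(D(x))}+o_P(\sqrt\rho)\le\sqrt{\chi^k\mathcal A_k(\rho)}+o_P(\sqrt\rho).$$
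Divide by $\|g_l(x)\|=\chi^{k/2}+o_P(1)$, and note that $\mathcal A_k(\rho)\ge\kappa^k\rho$. ∎

### B.5 Proof for Theorem 4.2

**Rule 1.** Here $P_j$ projects onto the range of $Y_{j-1}$, and the feedback matrix is $\hat W_j^\top$. Thus $v=\hat g_l(D(x))$.

The range of $W_jP_j$ equals the range of $P_{j+1}$, so $\hat W_{b:a}=W_{b:a}P_a$. By (S.1), all rows of these products have squared norm $(1+o_P(1))\rho$, uniformly. Hence $V_S=(1+o_P(1))\rho^{|S|+1}$ in (S.2), and Lemma B.1 holds with equality. Lemmas B.3 and B.4 and (F4) give the claim.

**Rule 2.** As $a\to0$, we have $H_j/a\to\phi'(0)^jY_j$ for $j<L$, and these limits have full column rank almost surely. By Eq. (1), $q_l$ converges to a positive multiple of
$$Y_lY_L^\top=Y_lY_l^\top\,\hat g_l(I),$$
where hats refer to Rule 1. This direction is computable from the answers of Rule 1, so Lemma B.4 applies to it.

Since $n=o(M)$, applying (F3) layer by layer gives $\|Y_lY_l^\top/M-P_{l+1}\|=o_P(1)$. The normalized direction therefore differs from $\hat g_l(I)/\|\hat g_l(I)\|$ by $o_P(1)$. By (S.1), $\|\hat g_l(I)\|^2=(1+o_P(1))\rho$.

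Take $\theta=\beta^k$. Then (S.2) gives $\mathbb E_\Gamma F_\theta=O_P(\rho^2)$, and Lemma B.3 gives
$$\|\hat g_l(D(x))-\beta^k\hat g_l(I)\|=o_P(\sqrt\rho).$$
By Lemma B.4 and (F4), the squared cosine is $(1+o_P(1))\rho\kappa^k$. This equals $(1+o_P(1))\mathcal A_k(\rho)$ because $\rho\to0$. ∎

## C Kernel Regime of Target Propagation

### C.1 Proof for Theorem 5.1

Include the hidden weights in the seed, and extend the rule by querying the readout on the $N$ columns of $A$. After orthonormalizing and padding, there are $n'=\min(n+N,M)$ queries, and $A=P_LA$. Hence $\|W_LA\|\le\|Z_L\|\,\|A\|$.

By Lemma A.1(b), $M^{b_L}Z_L$ is a standard Gaussian vector of dimension $n'$. Its norm exceeds $\sqrt{n'}+\lambda$ with probability at most $e^{-\lambda^2/2}$. For the last assertion, take $A=\Delta h_{L-1,t}(x)$, whose norm has order $M^{1/2-r}$. ∎

### C.2 Proof for Theorem 5.2

Put $s=M^{1/2-b_L}\le1$ and $\varepsilon=1/(s\sqrt n)$, so that $\varepsilon=(1+o(1))M^{-r}$. Write $e_{\tau,b}=y_b-f_\tau(x_b)$. All orders below hold in probability.

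The run makes $O(n)$ queries. By Theorem 5.1, any matrix $A$ with at most $n$ columns that is computed from the answers and the hidden weights satisfies
$$\|W_{L,0}A\|=O\big(\|A\|/(\varepsilon\sqrt M)\big). \tag{S.6}$$

**Step 1: initialization.** We first show that the spectrum of $H_l^\top H_l/M$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Assume this for the Gram matrix $\Sigma$ of the layer below.

Given that layer, the rows of $H_l$ are i.i.d. copies of $\phi(u)$ with $u\sim\mathcal N(0,\Sigma)$. They are centered because $\phi$ is odd. They have bounded sub-Gaussian norm by Gaussian concentration, because $\phi$ is Lipschitz. Their covariance dominates that of their first Hermite component, which is $E\Sigma E$ with $E=\operatorname{diag}(\mathbb E\phi'(u_a))\succeq cI$. Fact (F3) completes the induction.

Given the hidden weights, $\mathbf f\sim\mathcal N(0,s^2H_{L-1}^\top H_{L-1}/M)$. Also $\|H_{L-1}\|_F^2/(Mn)\to1$, by (F4) and bounded moments. Therefore Eq. (1) applies, and
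$$\|\mathbf f\|^2=(1+o(1))s^2n,\qquad \|q_l\|=O(\varepsilon\sqrt M).$$

For inputs $x,x'$ and layers $j\le l<L$, define $J_{l,j}=J_{l,j}(x,x')$ by
$$J_{j,j}=D_j(x'),\qquad J_{l,j}=W_lD_{l-1}(x)J_{l-1,j}.$$
Every entry of $J_{l,j}H_j$ is $\prec1$. This is clear for $l=j$. For $l>j$, the entry is a row of $W_l$ times an independent vector of norm $\prec\sqrt M$. Given the hidden weights, each coordinate of $J_{l,j}H_j\mathbf f$ is thus Gaussian with standard deviation at most $M^{o(1)}s\sqrt n$. Since $r>0$,
$$\|J_{l,j}q_j\|_\infty\le\varepsilon M^{o(1)}=o(1). \tag{S.7}$$

**Step 2: effect of the feedback on the output.** We claim that
$$W_LD_{L-1}(x)\,J_{L-1,j}(x,x')\,q_j=\beta^{2(L-1-j)}\dot K_j(x,x')+o(1). \tag{S.8}$$
By Eq. (1), the left side is $W_LAW_L^\top/\|\mathbf f\|^2$, where $A=D_{L-1}(x)J_{L-1,j}H_jH_{L-1}^\top$. This matrix is independent of $W_L$, has rank at most $n$, and has norm $O(M)$. The quadratic form therefore has conditional mean $s^2\operatorname{tr}A/M$ and conditional standard deviation $O(s^2\sqrt n)$. So the left side of (S.8) equals $n^{-1}\sum_aT_a^{(L-1)}+o(1)$, where
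$$T_a^{(l)}=\big\langle h_l(x_a),\,D_l(x)J_{l,j}h_j(x_a)\big\rangle/M .$$
These variables have uniformly bounded second moments.

The spectral assumption gives $\sum_a\langle x_a,x\rangle^2\le C$, and likewise for $x'$. Hence all but $O(\sqrt n)$ indices $a$ have both inner products at most $n^{-1/4}$ in absolute value. It suffices to find the limit of $T_a^{(L-1)}$ along an arbitrary sequence of such indices.

Since $\phi$ is odd, $K_l(x_a,x)$ and $K_l(x_a,x')$ tend to zero at every layer. The law of large numbers over the rows of $W_j$ gives $T_a^{(j)}=\dot K_j(x,x')+o(1)$.

Given the layers up to $l$, the variable $T_a^{(l+1)}$ is an average of $M$ i.i.d. terms $\phi(u_a)\phi'(u_x)\xi$. Here $(u_a,u_x,\xi)$ is a centered Gaussian vector with variances $O(1)$. The first two variances tend to one, $\operatorname{Cov}(u_a,u_x)=o(1)$, and $\operatorname{Cov}(\xi,u_a)=T_a^{(l)}$. By Gaussian integration by parts, the mean of a term is
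$$T_a^{(l)}\,\mathbb E[\phi'(u_a)\phi'(u_x)]+\operatorname{Cov}(\xi,u_x)\,\mathbb E[\phi(u_a)\phi''(u_x)]=\beta^2T_a^{(l)}+o(1).$$
This proves (S.8).

**Step 3: size of the updates.** We show by induction on $t$ that
$$\|\Delta W_{1,t}\|_F=O(\varepsilon\sqrt M),\qquad \|\Delta W_{l,t}\|_F=O(\varepsilon)\ \ (1<l<L),\qquad \|\Delta W_{L,t}\|=O(M^{-1/2}).$$
Assume these bounds at time $t$. Since $\phi$ is Lipschitz and $\|H_l\|=O(\sqrt M)$, they give
$$\|H_{l,t}-H_l\|_F=O(\varepsilon\sqrt M),$$
and the same for the preactivations. This is the asserted bound on feature movement. It also shows that $H_{l,t}$ keeps full column rank.

By (S.6),
$$\|\mathbf f_t-\mathbf f\|\le\|W_L(H_{L-1,t}-H_{L-1})\|+\|\Delta W_{L,t}\|\,\|H_{L-1,t}\|=O(1).$$
Thus $e_{t,b}=O(1)$. Since $\|\mathbf f\|$ has order $1/\varepsilon$, Eq. (1) gives $\|q_{l,t}-q_l\|=O(\varepsilon^2\sqrt M)$. Substituting into Eq. (2) proves the bounds at time $t+1$.

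**Step 4: linearization.** For a hidden layer, we have exactly
$$\Delta u_{l,t}(x)=W_l\Delta h_{l-1,t}(x)+\eta_l\sum_{\tau<t}\sum_{b\in\mathcal B_\tau}e_{\tau,b}\,\frac{\langle h_{l-1,\tau}(x_b),h_{l-1,t}(x)\rangle}{M^{c_l}}\,D_{l,\tau}(x_b)\,q_{l,\tau}.$$
By Step 3 and (F4), the fraction is $K_{l-1}(x,x_b)+o(1)$. The argument for (S.7) also gives $\|q_l\|_\infty=o(1)$. Hence
$$\|D_{l,\tau}(x_b)q_{l,\tau}-D_l(x_b)q_l\|\le C\|q_{l,\tau}-q_l\|+C\|\Delta u_{l,\tau}(x_b)\|\,\|q_l\|_\infty=o(\varepsilon\sqrt M).$$
For any vectors $u,v,v'$, Taylor's theorem gives
$$\|\phi(u+v+v')-\phi(u)-\phi'(u)\circ v\|\le C\|v\|_\infty\|v\|+C\|v'\|.$$
Using this and (S.7), induction on $l$ yields
$$\Delta h_{l,t}(x)=\sum_{j\le l}\eta_j\sum_{\tau<t}\sum_{b\in\mathcal B_\tau}e_{\tau,b}\,K_{j-1}(x,x_b)\,D_l(x)J_{l,j}(x,x_b)\,q_j+\mathcal R_l,\qquad\|\mathcal R_l\|=o(\varepsilon\sqrt M).$$

The remainder $\mathcal R_{L-1}$ is computed from the answers and the hidden weights. Hence $W_L\mathcal R_{L-1}=o(1)$ by (S.6). With (S.8), we obtain
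$$W_L\Delta h_{L-1,t}(x)=\sum_{\tau<t}\sum_{b\in\mathcal B_\tau}(\Theta_{\rm TP}-\eta_LK_{L-1})(x,x_b)\,e_{\tau,b}+o(1). \tag{S.9}$$
The rest of $f_t(x)-f_0(x)$ is
$$\Delta W_{L,t}\,h_{L-1,t}(x)=\eta_L\sum_{\tau<t}\sum_{b\in\mathcal B_\tau}K_{L-1}(x,x_b)\,e_{\tau,b}+o(1).$$
Adding the two proves the kernel dynamics.

**Step 5: Condition 3.3.** On $\mathcal B_0$, every summand of Eq. (3) is positive semidefinite by the Schur product theorem. The same theorem gives $\dot K_1\circ K_0\succeq c\chi I$. Thus $\Theta_{\rm TP}-\eta_LK_{L-1}$ is uniformly positive definite on $\mathcal B_0$.

Each $f_0(x_b)$ is conditionally a centered Gaussian, and $|y_b|\ge c$. Hence $|e_{0,b}|$ is bounded away from zero in probability. By (S.9), $\|W_L\Delta h_{L-1,1}\|=\Theta(1)$ on $\mathcal B_0$. Then (S.6) shows that $\|\Delta h_{L-1,1}\|$ has order at least $\varepsilon\sqrt M$, which matches Step 3. ∎

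### C.3 The feature learning endpoint

Take $b_L=(1+\nu)/2$, so that $\varepsilon=\Theta(1)$. Apart from (S.7), Steps 1 and 2 do not use $r>0$.

Consider one infinitesimal step on a single sample $x$, as in the derivation of $\mu$P by Ishikawa et al. (2025). The derivative of $\Delta W_lh_{l-1}$ with respect to $\eta_l$ is $(1+o(1))\,e\,D_l(x)q_l$. For $l=L$, this is $\Theta(1)$. For $l<L$, its RMS norm is $O(1)$ by Step 1, and it is bounded below by (S.6) and (S.8). Hence every layer is updated maximally.

By (S.8), the derivative of $W_L\Delta h_{L-1}$ with respect to $\eta_l$ is $e\,\beta^{2(L-1-l)}\chi+o(1)$ for each $l<L$. These terms have the same sign, so Condition 3.3 also holds in its infinitesimal form. ∎
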